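\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,latexsym,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newenvironment{proof}{{\sc Proof. }}{\hfill$\Box$\vspace{0.1in}}
\newcommand{\mc}[1]{\mathcal{#1}}
\begin{document}

\title{A Simple $\frac12$-Approximation Algorithm for\\ Perfect Fair-Triangle Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instance of the {\em perfect fair-triangle packing} problem (PFTP) is a complete graph with nonnegative edge weights on $3n$ red and blue vertices, at least $n$ of each color.
The task is to cover the vertices by $n$ disjoint triangles, each containing both colors, of the largest possible total weight.
Gong, Chen, and Mumey gave a randomized $O(n^4)$-time algorithm with expected ratio $\frac{16}{47}-\epsilon$, for every fixed $\epsilon>0$.

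We give a short proof of a stronger result: PFTP has a deterministic $\frac12$-approximation algorithm that runs in $O(n^3)$ time.
The algorithm finds a heaviest $2$-factor in which every vertex has a neighbor of the other color.
It keeps the triangles of this factor, merges the other cycles into one, and cuts that cycle into triples.
The only outside result needed is an algorithm for maximum-weight $f$-factors.

\medskip
\noindent\textbf{Keywords: } Triangle packing; fairness; approximation algorithms; $2$-factors
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Model and motivation}

Suppose that $3n$ people are to be divided into teams of three, and that each pair yields a nonnegative benefit when placed in the same team.
Maximizing the total benefit is the {\em maximum-weight triangle packing} problem (MWTP).
Now suppose that the people come from two groups, red and blue, and that both groups must be represented in every team.
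This is the {\em perfect fair-triangle packing} problem (PFTP).
Gong, Chen, and Mumey~\cite{GCM26} introduced it, taking the fairness requirement from fair clustering~\cite{CKL17}.

The requirement matters because a few disjoint fair triangles may use up so many vertices of one color that they cannot be completed to a solution.
A ratio of $\frac13$ is nevertheless easy to obtain, whereas the proof in~\cite{GCM26} that $\frac13$ can be exceeded is long.
Our purpose is to replace that proof by a short one.

\subsection{Related work}\label{sec:related}

\noindent
{\bf Perfect fair-triangle packing (PFTP): }
Gong {\em et al.}~\cite{GCM26} showed that PFTP is NP-hard and obtained the ratio $\frac13$ in $O(n^3)$ time from matchings.
Their main theorem gives the expected ratio $\frac{16}{47}-\epsilon$ in $O(n^4)$ time for every fixed $\epsilon>0$.
Its proof splits a $[1,2]$-factor of the bichromatic edges into short components and sorts the bichromatic edges into five types.
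It then balances five packings, one of which is found by dynamic programming and three by breaking cycles at random.
We know of no other proof of that guarantee.

\smallskip\noindent
{\bf MWTP and weighted $3$-set packing: }
Computing a heaviest $2$-factor, deleting one edge per cycle, and joining the resulting paths is a classical method of Fisher, Nemhauser, and Wolsey~\cite{FNW79} for the maximum traveling salesman problem.
Hassin and Rubinstein~\cite{HR06} based an algorithm for MWTP on a heaviest $2$-factor, and Chen, Tanahashi, and Wang~\cite{CTW09} refined it.
Both ratios are slightly above $\frac12$.
Better ratios for MWTP come from weighted $3$-set packing, such as $1/1.786$ by Thiery and Ward~\cite{TW23} and $1/1.6908$ in a preprint of Tong and Xu~\cite{TX26}.
As explained in~\cite{GCM26}, set-packing ratios carry over to PFTP when one color has exactly $n$ vertices, but the reduction fails in general.

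\smallskip\noindent
{\bf Factors with forbidden transitions: }
The $2$-factors that we use must avoid certain pairs of adjacent edges.
They are special cases of compatible $2$-factors~\cite{KP92} and of properly edge-colored $2$-factors.
The latter are known to reduce to matchings through vertex gadgets in the style of Tutte~\cite{Tut54}; see Gutin and Kim~\cite{GK08}.
Lemma~\ref{lem:factor} below uses a small gadget of this kind.

\subsection{Our results and approaches}

We prove that PFTP has a deterministic $\frac12$-approximation algorithm running in $O(n^3)$ time (Theorem~\ref{thm:main}).
The instances are exactly those of~\cite{GCM26}: the weights are arbitrary nonnegative numbers, and the coloring is any one for which a solution exists.
Since $\frac12>\frac{16}{47}$, our algorithm meets both the ratio and the time bound of their main theorem, for all $\epsilon$ at once.

Call a cycle {\em fair} if no three consecutive vertices on it have the same color.
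The proof has three steps.
\begin{itemize}
\parskip=0pt
\item[1.] Compute a heaviest cover of the vertices by disjoint fair cycles.
Every solution of PFTP is such a cover, so its weight is at least the optimum.
\item[2.] Set the triangles aside, and merge the other cycles into one fair cycle that retains at least $\frac34$ of their weight.
\item[3.] Delete every third edge of this cycle so as to retain at least $\frac23$ of its weight, and close the pieces into fair triangles.
\end{itemize}

Step~3 is taken from Lemmas~5 and~6 of~\cite{GCM26}.
So are the two ways of joining paths in Step~2, which are applied there to more restricted paths.
We prove all of this in the form that we need.
The new ingredients are the relaxation in Step~1 and the choice of the edges to delete in Step~2.
The factor in~\cite{GCM26} bounds only the bichromatic part of the optimum.
To exceed $\frac13$ overall, that analysis must recover more than half of this part, which is the source of its complexity.
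Our factor bounds the whole optimum, so recovering half of it is enough.

Section~\ref{sec:def} fixes terminology, and Section~\ref{sec:problem} states the problem and its relaxation.
Section~\ref{sec:algo} contains the algorithm and its analysis.
Section~\ref{sec:conclude} discusses the limit of the relaxation.

\section{Basic definitions}\label{sec:def}

All graphs are simple and undirected, so a cycle has at least three edges.
We write $V(K)$ and $E(K)$ for the vertices and edges of a graph $K$, and $w(K)$ for the sum of its edge weights.
A collection of vertex-disjoint cycles is identified with its union.
A {\em $2$-path} is a path with two edges.
Two distinct edges are {\em adjacent} if they share a vertex.

Let every vertex be red or blue.
An edge is {\em monochromatic} if its endpoints have the same color, and {\em bichromatic} otherwise.

\begin{definition}\label{def:fair}
A graph is {\em fair} if no two of its monochromatic edges are adjacent.
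\end{definition}

Every subgraph of a fair graph is fair.
A triangle or a $2$-path is fair exactly when it contains both colors, so for triangles the definition agrees with that of~\cite{GCM26}.
A cycle is fair exactly when each of its vertices lies on a bichromatic edge of the cycle.

Let $f$ assign a positive integer to each vertex of a graph.
An {\em $f$-factor} is a spanning subgraph in which every vertex $v$ has degree $f(v)$.
When $f$ is identically $2$, this is a {\em $2$-factor}, that is, a collection of vertex-disjoint cycles covering all vertices.
We use the following standard result of Gabow.
Weighted factor computation is also the basic subroutine of~\cite{GCM26}.

\begin{lemma}\label{lem:gabow}
{\em \cite{Gab18}}
Suppose that an edge-weighted graph with $N$ vertices and $M$ edges has an $f$-factor.
Then one of maximum weight can be found deterministically in $O\big((M+N\log N)\sum_v f(v)\big)$ time.
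\end{lemma}

\section{The perfect fair-triangle packing problem (PFTP)}\label{sec:problem}

Let $G=(V,E)$ be a complete graph with $r$ red and $3n-r$ blue vertices.
A {\em perfect fair-triangle packing} of $G$ is a collection of $n$ vertex-disjoint fair triangles.
It needs at least $n$ vertices of each color, that is, $n\le r\le 2n$.
Conversely, under this condition we can form $r-n$ triangles with two red vertices and $2n-r$ triangles with one.

\begin{problem}\label{prob}
Given $G$ as above with $n\le r\le 2n$, and a weight $w(e)\ge 0$ for each $e\in E$, PFTP asks for a perfect fair-triangle packing of maximum weight.
\end{problem}

In~\cite{GCM26} the colors are named so that $r\le\frac32 n$; we do not need this convention.
From now on we fix an instance $G$ and an optimal solution $\mc{T}^*$.

\begin{observation}\label{obs:relax}
$\mc{T}^*$ is a fair $2$-factor of $G$.
Hence $G$ has a maximum-weight fair $2$-factor $\mc{F}$, and $w(\mc{F})\ge w(\mc{T}^*)$.
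\end{observation}

\section{A deterministic $\frac12$-approximation algorithm for PFTP}\label{sec:algo}

\subsection{Computing $\mc{F}$}

Fairness allows at most one monochromatic edge at each vertex.
We enforce this by moving the monochromatic edges to copies of the vertices whose prescribed degree is $1$.

\begin{lemma}\label{lem:factor}
A maximum-weight fair $2$-factor of $G$ can be computed in $O(n^3)$ time.
\end{lemma}
\begin{proof}
We build a graph $G'$.
For each $v\in V$, it has three vertices $v,v',v''$ and two {\em auxiliary} edges $\{v,v'\}$ and $\{v',v''\}$ of weight $0$.
Each edge $\{u,v\}\in E$ has one {\em image} in $G'$ of the same weight, namely $\{u,v\}$ if the edge is bichromatic and $\{u'',v''\}$ if it is monochromatic.
Set $f(v)=2$ and $f(v')=f(v'')=1$.

Let $F\subseteq E$ have $m_v$ monochromatic and $x_v$ bichromatic edges at each $v\in V$.
Consider completing the images of the edges of $F$ to an $f$-factor of $G'$ by adding auxiliary edges.
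The degree condition at $v''$ says that $m_v\le 1$ and that $\{v',v''\}$ is added exactly when $m_v=0$.
The condition at $v'$ then says that $\{v,v'\}$ is added exactly when $m_v=1$.
The condition at $v$ then reads $x_v+m_v=2$.
So a completion exists if and only if $(V,F)$ is a fair $2$-factor, and in that case it is unique.

This gives a weight-preserving bijection between the fair $2$-factors of $G$ and the $f$-factors of $G'$.
In particular, $G'$ has an $f$-factor by Observation~\ref{obs:relax}.
Since $G'$ has $9n$ vertices and $O(n^2)$ edges, and the values of $f$ sum to $12n$, Lemma~\ref{lem:gabow} finds a heaviest one in $O(n^3)$ time.
\end{proof}

\subsection{Merging cycles in $\mc{F}$}

We cannot simply delete a lightest edge from each cycle.
For example, two fair $4$-cycles might turn into paths colored red--red--blue--blue and red--blue--blue--red, and both ways of joining them into a cycle create three consecutive red vertices.
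We therefore break all cycles at edges of the same kind.

\begin{lemma}\label{lem:merge}
Let $\mc{C}$ be a nonempty collection of vertex-disjoint fair cycles in $G$, each with at least four edges.
In $O(n)$ time, we can find a fair cycle $H$ in $G$ with $V(H)=V(\mc{C})$ and $w(H)\ge\frac34 w(\mc{C})$.
\end{lemma}
\begin{proof}
In each cycle of $\mc{C}$, label four distinct edges as follows.
Choose an edge $e_1$, monochromatic if possible.
Let $e_2$ and $e_3$ be the two edges adjacent to $e_1$.
Among the remaining edges choose $e_4$, again monochromatic if possible.
Within the cycle, the following hold.
\begin{itemize}
\parskip=0pt
\item[P1.] The edges $e_2$ and $e_3$ are bichromatic.
\item[P2.] Every edge adjacent to $e_1$ or to $e_4$ is bichromatic.
\end{itemize}
Indeed, P1 follows from fairness if $e_1$ is monochromatic, and otherwise the cycle has no monochromatic edge at all.
This also proves P2 for $e_1$.
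If $e_4$ is monochromatic, then P2 for $e_4$ follows from fairness.
If it is not, then by P1 and the choice of $e_4$, only $e_1$ can be monochromatic, and $e_1$ is not adjacent to $e_4$.

For $i\in\{1,2,3,4\}$, let $E_i$ consist of the edges labeled $e_i$, one from each cycle.
These four sets are disjoint, so a lightest one, say $E_i$, has weight at most $\frac14 w(\mc{C})$.
Deleting $E_i$ turns each cycle into a path.
Number the paths $1,\ldots,q$, and let $s_j$ and $t_j$ be the endpoints of the $j$th path.
If their colors differ, let $s_j$ be the red one.
Since $G$ is complete, we can add the edges
\[
\{t_1,s_2\},\ \ldots,\ \{t_{q-1},s_q\},\ \{t_q,s_1\}
\]
to obtain a cycle $H$ with $V(H)=V(\mc{C})$ and $w(H)\ge\frac34 w(\mc{C})$.
(For $q=1$, this restores the deleted edge.)
The construction takes $O(n)$ time.

To see that $H$ is fair, we check that each of its vertices lies on a bichromatic edge of $H$.
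This holds for the inner vertices of the paths, which keep both of their edges from $\mc{C}$.
For the endpoints there are two cases.

{\em Case 1:} $i\in\{2,3\}$.
By P1, every $s_j$ is red and every $t_j$ is blue.
So the added edge at each endpoint is bichromatic.

{\em Case 2:} $i\in\{1,4\}$.
The path edge at each endpoint is adjacent to the deleted edge, so it is bichromatic by P2.
\end{proof}

\subsection{The complete algorithm}

Figure~\ref{fig:algo} states the algorithm.

\begin{figure}[htb]
\begin{center}
\framebox{
\begin{minipage}{0.92\textwidth}
Algorithm {\sc FairPack}:\\
Input: An instance $G$ of Problem~\ref{prob};
\begin{itemize}
\parskip=0pt
\item[1.] Compute a maximum-weight fair $2$-factor $\mc{F}$ of $G$ by Lemma~\ref{lem:factor}.
Let $\mc{T}_0$ consist of its triangles and $\mc{C}$ of its other cycles.
If $\mc{C}$ is empty, return $\mc{T}_0$.
\item[2.] Merge $\mc{C}$ into a fair cycle $H$ by Lemma~\ref{lem:merge}.
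\item[3.] Number the edges of $H$ consecutively, group them by their numbers modulo $3$, and delete a lightest group.
Close each remaining $2$-path into a triangle, and let $\mc{T}_1$ be the set of these triangles.
\item[4.] Return $\mc{T}_0\cup\mc{T}_1$.
\end{itemize}
\end{minipage}}
\end{center}
\caption{The $\frac12$-approximation algorithm.}\label{fig:algo}
\end{figure}

\begin{theorem}\label{thm:main}
On every instance of Problem~\ref{prob}, the deterministic algorithm {\sc FairPack} runs in $O(n^3)$ time and returns a perfect fair-triangle packing of weight at least $\frac12 w(\mc{T}^*)$.
\end{theorem}
\begin{proof}
Step~1 takes $O(n^3)$ time, and the other steps take $O(n)$ time.
The triangles of $\mc{T}_0$ and the cycles of $\mc{C}$ are fair because $\mc{F}$ is.
If $\mc{C}$ is empty, then $\mc{T}_0=\mc{F}$ is optimal by Observation~\ref{obs:relax}.

Otherwise $H$ covers exactly the vertices outside $\mc{T}_0$, so its length is a multiple of~$3$.
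The deletion in Step~3 therefore leaves vertex-disjoint $2$-paths that cover $V(H)$ and have total weight at least $\frac23 w(H)$.
Each of them contains both colors because $H$ is fair.
Thus $\mc{T}_0\cup\mc{T}_1$ is a perfect fair-triangle packing.
As the weights are nonnegative, Lemma~\ref{lem:merge} and Observation~\ref{obs:relax} give
\[
w(\mc{T}_0\cup\mc{T}_1)\ \ge\ w(\mc{T}_0)+\frac23\cdot\frac34\,w(\mc{C})\ \ge\ \frac12 w(\mc{F})\ \ge\ \frac12 w(\mc{T}^*),
\]
as required.
\end{proof}

\section{Concluding remarks}\label{sec:conclude}

Relaxing fair triangles to fair cycles reduces the approximation of PFTP to one factor computation and a linear-time rounding.
No rounding can guarantee more than $\frac12 w(\mc{F})$.
To see this, let $n=4$ and $r=6$, and take three disjoint $4$-cycles whose vertices alternate in color.
Give their edges weight $1$ and all other edges weight $0$.
Then $w(\mc{F})=12$.
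Any three edges of a $4$-cycle connect four vertices, so a triangle packing uses at most two edges of each $4$-cycle, and $w(\mc{T}^*)\le 6$.

A ratio above $\frac12$ therefore needs a further bound on the optimum.
The algorithms for MWTP in~\cite{HR06,CTW09} pass this threshold by comparing several packings.
It is natural to ask whether their methods can be adapted to start from a fair $2$-factor.

\end{document}
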